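# Expected shortfall on a sliding window: certificates that do not depend on the window length

Claude

*Autonomous unpublished manuscript*

**Abstract.** An empirical expected shortfall problem is solved at each period on the last $N$ observations, and the next loss is compared with the shortfall threshold. For i.i.d. data, under uniqueness and non-degeneracy conditions, Ramponi and Campi showed that the frequency of exceedances converges to a known value $p$. We ask how fast. Under the same conditions, we prove that the number of exceedances in $T$ periods satisfies the Chernoff bound of $T/3$ independent trials, whatever the window length. The standard argument for overlapping windows gives $T/(N+1)$. The proof rests on a product inequality valid for exchangeable data and any permutation-invariant rule, so it also covers sliding-window conformal prediction with no stability assumption. For expected shortfall we further show that exceedances are never positively correlated, and we determine their long-run variance within a factor of two. Nevertheless, the Chernoff bound of $T$ independent trials is false: a two-asset portfolio shows that the constant 3 cannot be replaced by any number below 1.48.

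*Keywords:* Stochastic programming; Scenario approach; Expected shortfall; Sliding windows; Concentration inequalities

## 1. Introduction

This paper is about the sequence of optimization problems

$$x^*_{N,j}=\arg\min_{x\in\mathcal X}\{\text{mean of the $k$ largest of } L(x,\delta_{j+1}),\dots,L(x,\delta_{j+N})\},\qquad j=0,1,\dots,\tag{1}$$

where $\mathcal X\subseteq\mathbb R^d$ is convex, the costs are convex in $x$, and the observations $\delta_i$ are independent with a common unknown law $\mathsf P$. Following Ramponi and Campi (2018), the $(k+d)$th largest of the $N$ costs at $x^*_{N,j}$ is called the *shortfall threshold* and is written $\bar L_{N,j}$. The exceedance indicators and their count are

$$I_j=\mathbb 1\{L(x^*_{N,j},\delta_{j+N+1})>\bar L_{N,j}\},\qquad S_T=\sum_{j=0}^{T-1}I_j .$$

Under a uniqueness and a non-degeneracy assumption, Theorem 4.1 of that paper states that $S_T/T$ tends almost surely to

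$$p:=\frac{k+d}{N+1}.$$

It gives no rate.

**Example 1.1 (Backtesting a portfolio).** Ramponi and Campi re-optimize a ten-asset portfolio on $T=4000$ consecutive days, with $N=1000$ and $k=50$, so that $p\simeq5.9\%$. How far from $p$ can the observed frequency be before the i.i.d. model must be rejected? Consecutive problems share 999 observations, and the backtest is only four windows long. One might fear that it is worth about four independent trials.

We show that it is worth more than 1300. Let $\mathrm{kl}(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$. Under the same two assumptions, for all $N$, $T$ and $\mathsf P$,

$$\mathrm{kl}\Big(\frac{S_T}{T},\,p\Big)\le\frac3T\log\frac2\beta\qquad\text{with confidence }1-\beta.\tag{2}$$

The proof uses two properties of (1). The solution ignores the order of the observations, and every set of $N+1$ observations contains the same number of leave-one-out exceedances. When the second property is dropped, a similar certificate holds with an observed leave-one-out frequency in place of $p$.

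We also compare $S_T$ with a binomial count. Its variance is never larger and can be far smaller, yet its large deviations can be exponentially more likely. Some constant greater than one is therefore needed in (2). We place the best constant between 1.48 and 3, but do not determine it.

### 1.1. Organization of the paper

Section 2 sets the notation and reviews earlier work. Section 3 proves the product inequality, the certificate (2) and the variance bounds. Section 4 derives consequences for practice. Section 5 returns to portfolios and proves the lower bound on the constant.

## 2. Definitions and statement of the problem

Observations take values in a measurable space $\Delta$. We write $\mathbb P$ and $\mathsf E$ for probability and expectation over the whole sequence, and take measurability for granted. Put $n=N+1$. The $j$th *window* is $W_j=\{j+1,\dots,j+n\}$. It consists of $N$ training indices followed by the test index $j+n$.

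A *score* is a function $w:\Delta\times\Delta^N\to\mathbb R$ that is invariant under permutations of its last $N$ arguments. Given scores $w_0,\dots,w_{T-1}$, let

$$w_{j,i}=w_j\big(\delta_i;(\delta_l)_{l\in W_j\setminus\{i\}}\big)\quad(i\in W_j),\qquad \bar w_j=\frac1n\sum_{i\in W_j}w_{j,i}.$$

Thus $w_{j,j+n}$ is the score of the actual test point, and $\bar w_j$ is the leave-one-out average. Permuting the observations in $W_j$ permutes the numbers $w_{j,i}$ in the same way.

Statements about (1) are made for i.i.d. observations and $N\ge k+d$, under the two assumptions of Ramponi and Campi (2018).

**Assumption 2.1.** For every sample size $m\ge k$, the mean of the $k$ largest of $m$ sampled costs almost surely has a unique minimizer.

**Assumption 2.2.** Almost surely, there is no $x\in\mathcal X$ at which $d+2$ independently sampled costs are all equal.

The *shortfall set* of a sample of size $N$, with solution $x_N^*$ and threshold $\bar L_N$, is $A_N=\{\delta:L(x^*_N,\delta)>\bar L_N\}$. Its indicator is a score, which we call $\chi$, and $I_j=\chi_{j,j+n}$. Let $\mathrm{PS}_N=\mathsf P(A_N)$. We use three facts from Ramponi and Campi (2018, Lemma 3.1, Propositions 3.2–3.3 and Theorem 3.1).

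- **(F1)** For each $x$, the variable $L(x,\cdot)$ has no atoms.
- **(F2)** Almost surely $\chi_{j,i}=1$ for exactly $k+d$ indices $i\in W_j$, so that $\bar\chi_j=p$. They index the $k+d$ largest costs at the solution computed from all of $W_j$.
- **(F3)** $\mathrm{PS}_N$ has law $\mathrm{Beta}(k+d,\,n-k-d)$. Its mean is $p$ and its variance is $p(1-p)/(N+2)$.

These facts concern one window. Our problem is the joint behavior of overlapping windows.

### 2.1. Relation to earlier work

The exact laws of scenario optimization describe the risk of a solution computed from one sample. See Campi and Garatti (2008), Arici et al. (2021) for expected shortfall, and Calafiore (2026) for recent developments.

For sliding windows, Ramponi and Campi split the indicators into $N+1$ independent subsequences. The quantitative form of this argument gives

$$\mathbb P\{S_T\ge qT\}\le\exp\Big(-\frac{T\,\mathrm{kl}(q,p)}{N+1}\Big),\qquad q\ge p;\tag{3}$$

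see Hoeffding (1963), Finner (1992) and Gavinsky et al. (2015). For arbitrary functions of a window, a loss that grows with $N$ is unavoidable, because one rare observation can switch on $N+1$ consecutive indicators.

In conformal prediction, Vovk (2002) proved that errors are independent when the window *grows*, so that no observation is discarded. The ratios $w_{j,j+n}/\bar w_j$ are conformal e-values, and their product along a growing window has mean at most one (Vovk, Nouretdinov, & Gammerman, 2025). Step 2 of the proof of Theorem 3.1 adapts that symmetrization argument. The additional work lies in paying for the discarded observations.

For expected shortfall, one could also control $S_T$ by combining a martingale bound with (F3). That route needs the conditional error probability to be concentrated. This holds under algorithmic stability (Liang & Barber, 2025), but fails for general symmetric algorithms (Bian & Barber, 2023). Theorem 3.1 does not need it. Recent work on rolling conformal methods bounds marginal coverage under local stationarity (Halkiewicz, 2026), or gives marginal and training-conditional guarantees for a procedure designed for sequential training (Cheng, Liang, & Barber, 2026).

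That rolling estimation changes the variance of a backtest is known from asymptotic theory for regular models (West & McCracken, 1998; Escanciano & Olmo, 2010). Theorem 3.3 is a finite-sample, distribution-free statement of this kind.

Finally, for $N=1$, a rule that selects one of two observations is a tournament. The theorem of Sah, Sawhney and Zhao (2023) on walks in tournaments then bounds $\mathbb P\{S_T=T\}$ by its binomial value $2^{-T}$.

## 3. Finite-horizon certificates

We start with two inequalities between means. The second is an inequality on the symmetric group, in the spirit of Carlen, Lieb and Loss (2006).

**Lemma 3.1.** *Let $n=N+1\ge2$ and $u_1,\dots,u_n>0$. Then*

$$\frac1n\sum_{i=1}^n\Big(\frac1N\sum_{l\ne i}u_l\Big)^{n}\le\Big(\frac1n\sum_{i=1}^nu_i^{\,n/N}\Big)^{N}.$$

**Proof.** Both sides are homogeneous of degree $n$, so assume that the $u_i$ have mean one. Put $z_i=u_i-1\in(-1,N)$. The mean with $u_i$ left out is $1-z_i/N$. On $(-1,N)$ let

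$$\phi(z)=N(1+z)^{n/N}-(1-z/N)^n .$$

Then

$$\phi''(z)=\frac nN\Big[(1+z)^{-(N-1)/N}-(1-z/N)^{N-1}\Big].$$

The arithmetic–geometric mean inequality gives $(1+z)(1-z/N)^N\le1$, so $\phi''\ge0$. By Jensen's inequality, $\frac1n\sum_i\phi(z_i)\ge\phi(0)=N-1$. With $a=\frac1n\sum_iu_i^{n/N}$, this says that the left-hand side of the lemma is at most $1+N(a-1)$, which is at most $a^N$. □

**Lemma 3.2.** *Let $y_1,\dots,y_n>0$, and let $\pi$ be a uniformly random permutation of $\{1,\dots,n\}$. Then*

$$\mathsf E\prod_{m=1}^n\Big(\frac1m\sum_{i=1}^my_{\pi(i)}^{\,m}\Big)^2\le\Big(\frac1n\sum_{i=1}^ny_i^{\,n}\Big)^{n+1}.$$

**Proof.** For $n=1$ there is equality. Let $n\ge2$ and assume the claim for $n-1$. Given $\pi(n)=i$, the product of the first $n-1$ factors has mean at most

$$\Big(\frac1{n-1}\sum_{l\ne i}y_l^{\,n-1}\Big)^n.$$

By Lemma 3.1 with $u_l=y_l^{n-1}$, the average of this quantity over $i$ is at most $(\frac1n\sum_iy_i^n)^{n-1}$. The last factor is the constant $(\frac1n\sum_iy_i^n)^2$. □

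The following product inequality is the main result. It makes no reference to convexity or to optimization. Set

$$c_N=\frac{3(N+1)}{N+2}<3 .$$

**Theorem 3.1.** *Let $\delta_1,\dots,\delta_{T+N}$ be exchangeable, and let $w_0,\dots,w_{T-1}$ be positive scores. Then*

$$\mathsf E\prod_{j=0}^{T-1}\Big(\frac{w_{j,j+n}}{\bar w_j}\Big)^{1/c_N}\le1.\tag{4}$$

**Proof.** We write the product as a geometric mean of $3n$ random variables, each with expectation at most one.

*Step 1: factorization.* Let $y_{j,i}=(w_{j,i}/\bar w_j)^{1/n}$, so that $\frac1n\sum_{i\in W_j}y_{j,i}^n=1$. For $1\le m\le n$ define

$$M_{j,m}=\frac1m\sum_{i=j+n-m+1}^{j+n}y_{j,i}^{\,m},\qquad \rho_{j,m}=\frac{y_{j,j+n}^{\,m}}{M_{j,m}},\qquad \Gamma_j=\prod_{m=1}^nM_{j,m}^2 .$$

The ratio $\rho_{j,m}$ compares the test point with the $m$ most recent points, all scores being computed from the full window. Since $2\sum_{m=1}^nm=n(n+1)$,

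$$\Big(\frac{w_{j,j+n}}{\bar w_j}\Big)^{n+1}=\Gamma_j\prod_{m=1}^n\rho_{j,m}^2 .$$

For each residue $a$ modulo $n$, put

$$R_a=\prod_{(j,m):\ j-m\equiv a}\rho_{j,m},\qquad G_a=\prod_{j\equiv a}\Gamma_j ,$$

where $0\le j<T$ and $1\le m\le n$. As $1/c_N=(n+1)/(3n)$, the product in (4) equals

$$\Big(\prod_aR_a^2G_a\Big)^{1/(3n)}\le\frac1{3n}\sum_a(2R_a+G_a).\tag{5}$$

*Step 2: $\mathsf ER_a=1$.* Label the factor $\rho_{j,m}$ by $(b,m)$, where $b=j+n-m$. Its denominator is an average over the segment $\{b+1,\dots,b+m\}$. The factor depends only on observations with index at most $b+m$. Within $R_a$, distinct values of $b$ differ by at least $n$.

Take the largest $b$ that occurs, and then the smallest $m$ that occurs with this $b$. Permute the observations in $\{b+1,\dots,b+m\}$. No other factor changes, for the following reasons.

- A factor $(b',m')$ with $b'<b$ involves only indices up to $b'+n\le b$.
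- For a factor $(b,m')$ with $m'>m$, the permuted indices all lie in its segment, hence in its window, and none is its test index. Its numerator and denominator are both unchanged.

The average of the chosen factor over these permutations is exactly one. By exchangeability, deleting it leaves the expectation of the product unchanged. Repeat until no factor remains.

*Step 3: $\mathsf EG_a\le1$.* The windows $W_j$ with $j\equiv a$ are disjoint, and $\Gamma_j$ depends only on the observations in $W_j$. Average over independent uniform permutations of these windows. By Lemma 3.2, with each window listed from its newest index backwards, the average of each $\Gamma_j$ is at most one.

Taking expectations in (5) completes the proof. □

By Jensen's inequality, (4) remains true with 3 in place of $c_N$.

For $N=1$ the constant $c_1=2$ is optimal. To see this, take independent fair signs $\delta_i$ and $w_{j,i}=\exp(\varepsilon(-1)^j\delta_i)$. With exponent $\gamma>0$, the expectation in (4) is

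$$1+\tfrac14\varepsilon^2\gamma\,[(2T-1)\gamma-T]+O(\varepsilon^3).$$

Validity for all $T$ and $\varepsilon$ therefore forces $\gamma\le1/2$.

**Corollary 3.1.** *Let the observations be exchangeable, and let $\ell_0,\dots,\ell_{T-1}$ be scores with values in $[0,1]$. Put*

$$\ell^{\rm test}=\frac1T\sum_j\ell_{j,j+n},\qquad \ell^{\rm loo}=\frac1T\sum_j\bar\ell_j .$$

*For $0<a<q\le1$,*

$$\mathbb P\{\ell^{\rm test}\ge q,\ \ell^{\rm loo}\le a\}\le e^{-T\,\mathrm{kl}(q,a)/c_N}.$$

*For $0\le q<a<1$, the same bound holds for $\mathbb P\{\ell^{\rm test}\le q,\ \ell^{\rm loo}\ge a\}$.*

**Proof.** Take $w_j=e^{\lambda\ell_j}$, with $\lambda>0$ in the first case and $\lambda<0$ in the second. Convexity gives $\bar w_j\le1+(e^\lambda-1)\bar\ell_j$. By the arithmetic–geometric mean inequality, $\prod_j\bar w_j\le(1+(e^\lambda-1)\ell^{\rm loo})^T$. On the event in question,

$$\prod_j\frac{w_{j,j+n}}{\bar w_j}\ge\exp\big(T[\lambda q-\log(1-a+ae^\lambda)]\big).$$

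Apply Markov's inequality and (4). The supremum of the bracket over $\lambda$ is $\mathrm{kl}(q,a)$. □

We now return to expected shortfall.

**Theorem 3.2.** *For i.i.d. observations, under Assumptions 2.1 and 2.2,*

$$\mathbb P\{S_T\ge qT\}\le e^{-T\,\mathrm{kl}(q,p)/c_N}\quad(p<q\le1),$$

$$\mathbb P\{S_T\le qT\}\le e^{-T\,\mathrm{kl}(q,p)/c_N}\quad(0\le q<p).$$

*In particular, (2) holds.*

**Proof.** Apply Corollary 3.1 with $\ell_j=\chi$. By (F2), $\ell^{\rm loo}=p$ almost surely. □

Typical fluctuations of $S_T$ are smaller than this bound suggests. They are governed by

$$D_N=\mathsf E\,\mathsf P(A_N\,\triangle\,A_N'),$$

where $A_N$ and $A'_N$ are the shortfall sets of two independent samples. In words, $D_N$ is the probability that two independently trained solutions disagree on whether a new scenario is an exceedance.

**Theorem 3.3.** *Under the hypotheses of Theorem 3.2, for $1\le h\le N$,*

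$$\mathrm{Cov}(I_j,I_{j+h})=-\frac h{n-h}\,\mathrm{Var}\big(\mathsf E[\mathrm{PS}_N\mid\delta_1,\dots,\delta_{n-h}]\big)\le0,\tag{6}$$

*and the covariance is zero for $h>N$. Consecutive indicators have correlation $-1/(N(N+2))$, whatever $\mathsf P$, $k$ and $d$. For every $T$,*

$$\frac{TD_N}4\le\mathrm{Var}\,S_T\le\min\Big\{Tp(1-p),\ \frac{TD_N}2+\frac23Np(1-p)\Big\}.\tag{7}$$

**Proof.** For $h>N$ the two windows are disjoint. For $h\le N$, their intersection $C$ has $s=n-h$ elements. Write $g_s=\mathsf E[\mathrm{PS}_N\mid\delta_1,\dots,\delta_s]$, which is a symmetric function of $s$ observations.

Given $\delta_C$, the indicators $I_j$ and $I_{j+h}$ are independent, and $\mathsf E[I_{j+h}\mid\delta_C]=g_s(\delta_C)$. The test index of $W_j$ belongs to $C$. By symmetry,

$$\mathrm{Cov}(I_j,I_{j+h})=\mathrm{Cov}\Big(\frac1s\sum_{i\in C}\chi_{j,i},\ g_s(\delta_C)\Big).$$

Each of the $h$ indices $i\in W_j\setminus C$ satisfies $\mathsf E[\chi_{j,i}\mid\delta_C]=g_s(\delta_C)$. Hence (F2) yields

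$$\mathsf E\Big[\sum_{i\in C}\chi_{j,i}\,\Big|\,\delta_C\Big]=k+d-h\,g_s(\delta_C).\tag{8}$$

This proves (6), and with it $\mathrm{Var}\,S_T\le Tp(1-p)$. The case $h=1$ and (F3) give the stated correlation.

By the decomposition of Hoeffding (1948), there are $v_1,\dots,v_N\ge0$ such that

$$\mathrm{Var}\,g_s=\sum_{m=1}^s v_m\binom sm\Big/\binom Nm,\qquad\sum_{m=1}^Nv_m=\mathrm{Var}\,\mathrm{PS}_N=\frac{p(1-p)}{N+2}.$$

Let $\gamma_h=-\mathrm{Cov}(I_0,I_h)$ and $\sigma^2=p(1-p)-2\sum_{h=1}^N\gamma_h$. Then

$$\mathrm{Var}\,S_T=T\sigma^2+2\sum_{h=1}^N\min(h,T)\,\gamma_h .$$

Since $\mathrm{Var}\,g_s\le\frac sN\mathrm{Var}\,\mathrm{PS}_N$, the last term lies between zero and

$$\frac{2p(1-p)}{N(N+2)}\sum_{h=1}^Nh^2\le\frac23Np(1-p).$$

It remains to compare $\sigma^2$ with $D_N$. The identity $\sum_{s=1}^N(n-s)\binom{s-1}{m-1}=\binom n{m+1}$ gives

$$\sigma^2=v_1+\sum_{m\ge2}\Big(N+2-\frac{2n}{m(m+1)}\Big)v_m .$$

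Let $\psi(\delta)=\mathbb P\{\delta\in A_N\}$. Equation (8) with $s=1$ reads $\psi=k+d-Ng_1$, so $\mathrm{Var}\,\psi=Nv_1$. Therefore

$$\frac{D_N}2=\mathsf E[\psi(1-\psi)]=p(1-p)-Nv_1=2v_1+\sum_{m\ge2}(N+2)v_m .$$

Each coefficient in $\sigma^2$ is between one half of and the whole of the corresponding coefficient here. Thus $D_N/4\le\sigma^2\le D_N/2$, and (7) follows. □

For a fixed problem, the long-run variance $\sigma^2=\lim_T\mathrm{Var}\,S_T/T$ vanishes as the window grows, under the following mild conditions. The population problem need not have a unique solution.

**Corollary 3.2.** *In addition to the hypotheses of Theorem 3.2, suppose that $\mathcal X$ is compact, the costs are continuous in $x$, and $\mathsf E\sup_x|L(x,\delta)|<\infty$. If $N\to\infty$ and $k/N\to p_0\in(0,1)$, then $D_N\to0$, and hence $\sigma^2\to0$.*

**Proof.** For $\theta=(x,t)$ let

$$\Phi(\theta)=p_0t+\mathsf E(L(x,\delta)-t)_+,\qquad A(\theta)=\{\delta:L(x,\delta)>t\}.$$

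The minimizers of $\Phi$ on $\mathcal X\times\mathbb R$ form a nonempty compact convex set $\Theta$. By (F1), the map $\theta\mapsto\mathbb 1_{A(\theta)}$ is continuous into $L^1(\mathsf P)$, and $\mathsf P(A(\theta))=p_0$ on $\Theta$.

If $\theta,\theta'\in\Theta$, the midpoint convexity inequality for $(L(x,\delta)-t)_+$ must be an equality almost surely. It is strict whenever $L(x,\delta)-t$ and $L(x',\delta)-t'$ have opposite signs. So all the sets $A(\theta)$, $\theta\in\Theta$, agree with one set $A$ up to null sets.

Let $\theta_N$ consist of $x_N^*$ and the $k$th largest cost at $x_N^*$. It minimizes the empirical version of $\Phi$, with $k/N$ in place of $p_0$ (Rockafellar & Uryasev, 2002). Almost surely these empirical functions converge to $\Phi$ uniformly on compact sets, and are eventually coercive in $t$ uniformly in $N$ and $x$. Hence $\mathrm{dist}(\theta_N,\Theta)\to0$ and $\mathsf P(A(\theta_N)\triangle A)\to0$.

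Finally, $A(\theta_N)\subseteq A_N$, and $\mathsf P(A_N)\to p_0$ in probability by (F3). Thus $\mathsf E\,\mathsf P(A_N\triangle A)\to0$, which implies $D_N\to0$. □

## 4. Using the results

### 4.1. Monitoring and guard levels

Apply (2) at each horizon $T$ with $\beta/(T(T+1))$ in place of $\beta$. With confidence $1-\beta$,

$$\mathrm{kl}\Big(\frac{S_T}T,p\Big)\le\frac3T\log\frac{2T(T+1)}\beta\qquad\text{for all }T\ge1 .$$

The running frequency can thus be inspected every day against a band fixed in advance.

Ramponi and Campi also consider an investor who plays only when the threshold is below a guard level, and who loses when the cost exceeds that level. Every lost game is an exceedance. The upper-tail bound of Theorem 3.2 therefore holds for the number of lost games, however the guard levels are chosen.

### 4.2. A band narrower than the binomial one

Theorem 3.1 can also exploit the small variance found in Theorem 3.3. Fix a reference set $A\subseteq\Delta$ before the backtest, and record the disagreement

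$$K=\frac1n\sum_{j=0}^{T-1}\#\{i\in W_j:\ \chi_{j,i}\ne\mathbb 1_A(\delta_i)\}.$$

By (F2), computing $K$ takes one optimization per window.

**Corollary 4.1.** *Under the hypotheses of Theorem 3.2, for $T\ge N$ and $v,y>0$,*

$$\mathbb P\Big\{K\le v,\ \ |S_T-pT|>\sqrt{6vy}+\sqrt{\tfrac43N\,\mathsf P(A)\,y}+\tfrac43y\Big\}\le4e^{-y}.$$

**Proof.** Consider the score $\xi_{j,i}=\chi_{j,i}-\mathbb 1_A(\delta_i)\in\{-1,0,1\}$. By (F2), $S_T-pT=R+B$, where

$$R=\sum_j(\xi_{j,j+n}-\bar\xi_j),\qquad B=\sum_{i=1}^N\frac in\big(\mathbb 1_A(\delta_{T+i})-\mathbb 1_A(\delta_i)\big).$$

For $0<\lambda<3$ let $\phi(\lambda)=\lambda^2/(2-2\lambda/3)$, which is at least $e^\lambda-1-\lambda$. Then $e^{\pm\lambda\xi}\le1\pm\lambda\xi+\phi(\lambda)\xi^2$. Theorem 3.1 with $w=e^{\pm\lambda\xi}$ gives

$$\mathsf E\exp\big[(\pm\lambda R-\phi(\lambda)K)/3\big]\le1 .$$

The minimum of $(\phi(\lambda)v+3y)/\lambda$ over $\lambda$ is $\sqrt{6vy}+y$. Hence the event $\{K\le v,\ |R|>\sqrt{6vy}+y\}$ has probability at most $2e^{-y}$.

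Since $T\ge N$, the variable $B$ is a sum of $2N$ independent centered terms bounded by one, with total variance at most $\frac23N\,\mathsf P(A)$. By Bernstein's inequality, $|B|\le\sqrt{\frac43N\,\mathsf P(A)y}+y/3$ outside an event of probability at most $2e^{-y}$. □

If $A$ is the shortfall set of an independent sample of size $N$, the corollary applies conditionally on that sample, and $\mathsf EK=TD_N$. In the setting of Corollary 3.2, with $T/N\to\infty$, one may then take $v=o(T)$ with $\mathbb P\{K\le v\}\to1$. At a fixed confidence level the band has width $o(\sqrt T)$, whereas independent trials need order $\sqrt T$.

### 4.3. Other thresholds and other algorithms

Corollary 3.1 applies to any rule that ignores the order of its training sample. It covers thresholds inside the shortfall tail, non-convex Value-at-Risk minimization with symmetric tie-breaking, and bounded functions of the size of an exceedance. In each case the realized average is certified by the observed leave-one-out average, even when no Beta law is available.

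In full conformal prediction at level $\alpha$, at most $\alpha n$ points of a window have a conformal p-value at most $\alpha$. Hence $\ell^{\rm loo}\le\alpha$ for the error score. For exchangeable data, any symmetric algorithm and $q>\alpha$, the error frequency over $T$ sliding windows is therefore at least $q$ with probability at most $e^{-T\mathrm{kl}(q,\alpha)/3}$.

## 5. Application to portfolio optimization

In Example 1.1, $p=59/1001$ and $T=4000$. For $\beta=10^{-3}$, the right-hand side of (2) is less than $0.00571$. Since $\mathrm{kl}(0.035,p)>0.0059$ and $\mathrm{kl}(0.086,p)>0.0058$, the frequency lies between 3.5% and 8.6% with confidence 99.9%. This holds for i.i.d. returns with any density, because such returns satisfy Assumptions 2.1 and 2.2 (Ramponi & Campi, 2018, proof of Proposition 5.1). At the same confidence, the exponent in (3) gives an upper limit above 80% and no lower limit.

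In view of (6), one might expect Theorem 3.2 to hold with constant one. It does not. Consider two assets with losses $\zeta Y$ and $-\zeta Y'$, where $\zeta$ is a fair sign, $Y$ and $Y'$ have density $3(1+y)^{-4}$ on $(0,\infty)$, and the three variables are independent. Then

$$L(x,\delta)=x\,\zeta Y-(1-x)\,\zeta Y',\qquad x\in[0,1],$$

so $d=1$, and the returns have a density. Let $n$ be a multiple of 10 and $k=n/2-1$, so that $p=1/2$.

**Proposition 5.1.** *For this portfolio problem and every $c\in(0,1.48)$, there are $q\in(\frac12,1)$ and a positive integer $\tau$ such that, with $T=\tau n$,*

$$\liminf_{n\to\infty}\frac1T\log\mathbb P\{S_T\ge qT\}>-\frac{\mathrm{kl}(q,1/2)}c .$$

The mechanism is as follows. A run of losses on the asset held raises its threshold and lowers that of the other asset. A crash that moves the portfolio to the other asset then makes further exceedances more likely.

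**Proof.** *Step 1: a periodic profile.* Let $u(t)=(-1)^m$ on the $m$th *phase* $[4m/5,\,4(m+1)/5)$, for $m\in\mathbb Z$. Put

$$f(t)=u(t)-\int_0^1u(t+h)\,dh,\qquad F(t)=\int_0^1f(t-h)\,dh .$$

Write $\langle\cdot\rangle$ for the average over a period. The autocorrelation $C(h)=\langle u\,u(\cdot+h)\rangle$ equals $1-5h/2$ on $[0,4/5]$ and $5h/2-3$ on $[4/5,1]$. By translation invariance,

$$\langle u(f-F)\rangle=\langle f^2\rangle=1-2\int_0^1hC(h)\,dh=\frac{37}{25}=:\kappa .\tag{9}$$

*Step 2: a change of measure.* Let $\tau$ be a multiple of 8, and let $\varepsilon>0$ be small. Define a law $\mathbb Q$ under which $\delta_1,\dots,\delta_{T+N}$ are independent, as follows.

For $0\le m<5\tau/4$, the observation with index $4mn/5+N$ is a *crash*. Its law is $\mathsf P$ conditioned on one asset losing an amount in $[n^{3m+4},2n^{3m+4}]$ and the other gaining at most one. The crashing asset is the second for even $m$ and the first for odd $m$.

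At every other index $i$, the sign has mean $\varepsilon f(i/n-1)$, and $Y,Y'$ are conditioned to be at most $n$.

The number of crashes is fixed, and each conditioning event has probability at least a negative power of $n$. The crashes and the truncations together cost $O(\log n)$ in relative entropy. Since $|f|\le2$,

$$\limsup_{n\to\infty}\frac{\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)}T\le\frac{\varepsilon^2}2\Big(\kappa+\frac4\tau\Big)+O(\varepsilon^4).\tag{10}$$

*Step 3: the portfolio under $\mathbb Q$.* If $j/n$ lies in phase $m$, the training sample of problem $j$ contains crash $m$ and no later crash. Apart from that crash loss, all asset losses in the sample are bounded in absolute value by $H=2n^{3m+1}$.

If weight $z$ is put on the crashing asset, the sum of the $k$ largest costs is at least $zn^{3m+4}-kH$. At $z=0$ it is at most $kH$. The optimal weight is therefore at most $2n^{-2}$. On every non-crash observation, the portfolio loss is within $4/n$ of the loss of the first asset if $u(j/n)=1$, and of the second asset if $u(j/n)=-1$.

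*Step 4: the count under $\mathbb Q$.* Fix $t\in(0,\tau)$ in the interior of a phase, and let $j=\lfloor tn\rfloor$. Below, $u$, $f$ and $F$ are evaluated at $t$.

By Step 3 and the law of large numbers, the empirical law of the training losses at $x^*_{N,j}$ converges in probability. The limit is positive with probability $(1+\varepsilon uF)/2$, and its absolute value is independent of its sign and distributed as $Y$. It has a unique median, to which $\bar L_{N,j}$ converges. The test loss has a limit of the same form, with $f$ in place of $F$. Consequently $\mathbb Q\{I_j=1\mid\delta_1,\dots,\delta_{j+N}\}$ converges in probability to

$$\frac{1+\varepsilon uf}{2(1+\varepsilon uF)}\quad\text{if }uF\ge0,\qquad\qquad1-\frac{1-\varepsilon uf}{2(1-\varepsilon uF)}\quad\text{if }uF<0 .$$

Both expressions equal $\frac12+\frac\varepsilon2u(f-F)+O(\varepsilon^2)$, uniformly in $t$.

The difference between $S_T$ and the sum of these conditional probabilities is a martingale with variance at most $T/4$. By bounded convergence and (9), $S_T/T$ converges in $\mathbb Q$-probability to a constant $q_\varepsilon=\frac12+\frac{\varepsilon\kappa}2+O(\varepsilon^2)$.

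*Step 5: conclusion.* Put $q=q_\varepsilon-\varepsilon^2$ and $\mathcal E=\{S_T\ge qT\}$, so that $\mathbb Q(\mathcal E)\to1$. The data-processing inequality gives

$$\mathbb Q(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\log2 .$$

Thus $\limsup_n\frac1T\log(1/\mathbb P(\mathcal E))$ is at most the right-hand side of (10). On the other hand, $\mathrm{kl}(q,\frac12)=\varepsilon^2\kappa^2/2+O(\varepsilon^3)$. Since $c<\kappa$, we can choose $\tau$ so that $\kappa+4/\tau<\kappa^2/c$. Taking $\varepsilon$ small then proves the claim. □

## 6. Conclusions

For exchangeable data and any permutation-invariant rule, the overlap of sliding windows costs at most a factor of three in the Chernoff exponent that compares test and leave-one-out averages. For expected shortfall, with i.i.d. data and the uniqueness and non-degeneracy assumptions, this turns the long-run law of Ramponi and Campi into a certificate valid at every horizon. The count has at most binomial variance, and its long-run variance is within a factor of two of $D_N/2$. Its large deviations can nevertheless be more likely than binomial ones.

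The optimal constants remain open. Uniformly in $N$, the best constant lies in $[2,3]$ for Theorem 3.1 and in $[1.48,3]$ for Theorem 3.2.
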